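# Optimal Trade-offs Between Size and Conservatism in Two-Stage Robust Linear Optimization with Symmetric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage robust linear problems with fixed recourse, $M$ constraints, $N$ continuous adjustable variables and a centrally symmetric uncertainty set. A method has factor $\rho$ if its decisions are robustly feasible and as good as those that are optimal for the uncertainty set enlarged $\rho$ times. For fixed $N$ and $1\le k\le N+1$, we show that the infimum of the factors attainable with $O(M^k)$ linear optimizations over the uncertainty set is exactly $1+2(N+1-k)/k$. It is approached by a cutting-plane method under standard convexity and regularity assumptions, and by a static robust problem if the nominal slack does not depend on the here-and-now decisions. Every smaller factor forces linear reformulations to have $\Omega((M/\log M)^{k+1})$ inequalities in the worst case, whatever auxiliary variables they use. By comparison, eliminating $k-1$ variables and imposing linear decision rules on the others can give a factor arbitrarily close to $1+2(N+1-k)$. When $N$ is not fixed, $\binom{M+k}{k}$ constraints per cutting-plane iteration give the factor $O((N/k)\sqrt{\log 2k})$. A static reformulation prepared from a rational recourse matrix alone, of polynomial size for fixed $k$, gives $O(N/\sqrt k)$.

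**Keywords:** adjustable robust optimization • Fourier–Motzkin elimination • linear decision rules • extended formulations • oracle complexity

## 1. Introduction

Adjustable robust optimization (ARO) lets some decisions wait until the uncertain data are known. Ben-Tal et al. (2004) introduced the model, showed that it is hard, and proposed linear decision rules (LDRs) as a tractable restriction. Bertsimas and Goyal (2012) and Bertsimas and Bidkhori (2015) bound the loss caused by LDRs, and El Housni et al. (2021) give linear programming approximations under sign assumptions. Leclère (2026) characterizes when LDRs are exact for all right-hand sides. Poss et al. (2026) classify the complexity of the exact problem.

Zhen, den Hertog and Sim (2018) offer a route from LDRs to exactness. They remove some adjustable variables by Fourier–Motzkin elimination (FME), discard redundant constraints, and impose LDRs on the remaining variables. After $k-1$ eliminations, $O(M^k)$ constraints suffice (see Khanna 2026), and no elimination makes the approximation worse. This raises a quantitative question: *how little conservatism can a given number of constraints buy, and is elimination the best way to spend them?*

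We answer this question in the worst case over centrally symmetric uncertainty sets. As in Ben-Tal et al. (2009), we measure conservatism by an enlargement factor of the uncertainty set. Put

$$n=N+1,\qquad \rho_k=1+\frac{2(n-k)}{k}=\frac{2n}{k}-1,\qquad k=1,\dots,n.$$

Our contributions are the following.

1. For fixed $N$, any factor above $\rho_k$ is attained with $O(M^k)$ static robust constraints (Theorem 1). One list of constraints suffices if the slack at the nominal scenario is independent of the here-and-now decisions. Otherwise the lists are used in a cutting-plane method, which needs a bounded convex domain and interiority conditions (Theorem 3).
2. The constant in this count grows quickly with $N$. A second construction uses at most $\binom{M+k}{k}$ constraints and has factor $O((n/k)\sqrt{\log 2k})$ in the same two settings (Theorem 2).
3. For fixed $N$, every factor below $\rho_k$ requires $\Omega(M^{k+1})$ linear optimizations over an uncertainty set given by an oracle, even for adaptive randomized algorithms (Theorem 5). It also requires $\Omega((M/\log M)^{k+1})$ inequalities in every linear reformulation of an explicit instance (Theorem 6).
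4. We give a static reformulation that needs no assumption on the nominal slack or the domain and, like FME, is prepared from the recourse matrix alone. It has factor $1+2\sqrt{2Nn/k}$, and polynomial size for fixed $k$ and a rational recourse matrix (Theorem 4). We do not know whether this factor is best possible among such reformulations.

Complete elimination therefore has the optimal exponent for exact solution, but partial elimination is wasteful. Its excess $\rho-1$ can be $k$ times the optimal one (Proposition 1 and Table 1).

**Table 1.** Factors with $O(M^k)$ constraints, for $N=19$ and $M\to\infty$

| $k$ | 1 | 2 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Lower bound for $k-1$ eliminations followed by LDRs | 39 | 37 | 33 | 31 | 21 | 1 |
| Optimal factor $\rho_k$ | 39 | 19 | 9 | 7 | 3 | 1 |

The closest earlier construction is that of Gorissen and den Hertog (2013), who reduce conservatism for sums of maxima by grouping terms. Our lists can be viewed as pole sets in the sense of Ben-Ameur et al. (2018), placed around the dual uncertainty set of Bertsimas and de Ruiter (2016). Barvinok (2014) bounds the size of polytopal approximations in terms of dimension, whereas our exponents depend on the codimension $N$. Conforti et al. (2020) study the trade-off between auxiliary variables and inequalities for exact formulations of unions of polytopes. To our knowledge, the trade-off considered here has not been determined before. Borrowed proof techniques are credited where they are used.

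Section 2 reduces the problem to covering a polytope of multipliers. Section 3 constructs the covers, and Section 4 treats a decision-dependent nominal slack. Section 5 proves the lower bounds, and Section 6 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $e_i$ is a unit vector. The rows of $B$ are $b_i'$.

## 2. Two-Stage Robust Optimization via Signed Multipliers

Let $B\in\mathbb R^{M\times N}$ with $N\ge1$, let $X\subseteq\mathbb R^{N_1}$, and let $A(z)$ and $d(z)$ be affine in $z\in\mathbb R^I$. Write

$$\sigma(x,z)=A(z)x-d(z)=s(x)+T(x)z,$$

and call $s(x)$ the *nominal slack*. Throughout, the uncertainty set $\mathcal W$ is nonempty, compact and convex, with $\mathcal W=-\mathcal W$. For $\rho\ge1$ define

$$\mathcal X(\rho)=\{x\in X\mid \forall z\in\rho\mathcal W\ \exists y\in\mathbb R^N:\ \sigma(x,z)+By\ge0\},\qquad Z(\rho)=\inf_{x\in\mathcal X(\rho)}c'x .$$

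The ARO problem is to compute $Z(1)$. A set $\mathcal Y$ has *factor* $\rho$ if $\mathcal X(\rho)\subseteq\mathcal Y\subseteq\mathcal X(1)$. An algorithm has factor $\rho$ if it returns a point of $\mathcal X(1)$ of cost at most $Z(\rho)$, up to a stated tolerance. An *oracle call* returns a maximizer of a linear function over $\mathcal W$, so checking one static robust constraint takes one call.

Let $\mathcal U=\{\omega\in\mathbb R^M_+\mid B'\omega=0\}$, and assume $\mathcal U\ne\{0\}$, since otherwise $\mathcal X(\rho)=X$. By Farkas' lemma,

$$\mathcal X(\rho)=\{x\in X\mid \omega'\sigma(x,\rho z)\ge0\quad\forall\omega\in\mathcal U,\ z\in\mathcal W\}.\tag{1}$$

Complete elimination amounts to listing the extreme rays of $\mathcal U$. Each has at most $n$ nonzero entries, and there are at most $M^n$ of them. We replace them by fewer multipliers, which may have negative entries.

Call $s\in\mathbb R^M$ *admissible* if $s+By>0$ for some $y$. Equivalently, $s'\omega>0$ for all nonzero $\omega\in\mathcal U$. In that case $\mathcal U_s=\{\omega\in\mathcal U\mid s'\omega=1\}$ is a polytope, and

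$$\|v\|_s=\min\{s'(\omega^++\omega^-)\mid v=\omega^+-\omega^-,\ \omega^\pm\in\mathcal U\}$$

is a norm on the span of $\mathcal U$, computable by linear programming.

**Definition 1.** A finite set $\mathcal V\subset\operatorname{span}\mathcal U$ is a *$\rho$-cover at $s$* if $\mathcal U_s\subseteq\operatorname{conv}\mathcal V$, and every $v\in\mathcal V$ satisfies $s'v=1$ and $\|v\|_s\le\rho$. Its static feasible set is

$$\mathcal X_{\mathcal V}=\{x\in X\mid v'\sigma(x,z)\ge0\quad\forall z\in\mathcal W,\ v\in\mathcal V\}.$$

A cover depends only on $B$ and $s$.

**Lemma 1.** *Let $\mathcal V$ be a $\rho$-cover at $s$. Then $\mathcal X_{\mathcal V}\subseteq\mathcal X(1)$. If $s(x)=s$ and $x$ violates a robust constraint of $\mathcal X_{\mathcal V}$, one linear program yields an inequality of (1) violated by $x$. In particular, if $s(x)\equiv s$, then $\mathcal X_{\mathcal V}$ has factor $\rho$.*

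**Proof.** The inclusion follows from (1) and $\mathcal U_s\subseteq\operatorname{conv}\mathcal V$. Suppose $1+v'T(x)z<0$, and let $v=\omega^+-\omega^-$ attain $\|v\|_s$. Then

$$(\omega^+)'\sigma(x,\rho z)+(\omega^-)'\sigma(x,-\rho z)=\|v\|_s+\rho\,v'T(x)z<0 .$$

One of the two terms on the left is negative, and $\pm z\in\mathcal W$. □

## 3. Construction of Small Covers

### 3.1. A Normal Position

Fix an admissible $s$. The following operations do not change the problem of finding a cover: deleting rows on which all of $\mathcal U$ vanishes, replacing $B$ by a matrix with the same column space, replacing $s$ by $s+By$, and scaling rows of $(s,B)$ by positive numbers while scaling the multipliers inversely.

**Lemma 2.** *After these operations we may assume that $s=\mathbf 1$, that $b_i\in\mathbb R^r$ with $r\le N$ and $|b_i|\le\sqrt N$, and that some probability vector $\pi$ satisfies*

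$$\sum_i\pi_ib_i=0,\qquad\sum_i\pi_ib_ib_i'=I_r.\tag{2}$$

**Proof.** Delete the unused rows and make the columns independent. Let $r$ be their number; the case $r=0$ is trivial. Now $\mathcal U$ contains a strictly positive vector, so $P=\{y\mid s+By\ge0\}$ is bounded. It has an interior point because $s$ is admissible.

Change coordinates so that the maximum-volume ellipsoid in $P$ is the unit ball, and scale the rows so that $s=\mathbf 1$. Then $|b_i|\le1$. John's theorem (see Ball 1997) gives weights $c_i\ge0$, supported on rows with $|b_i|=1$, such that $\sum c_ib_i=0$ and $\sum c_ib_ib_i'=I_r$. Taking traces gives $\sum c_i=r$. Set $\pi_i=c_i/r$ and multiply $B$ by $\sqrt r$. □

For the rest of this section we use this position and drop the subscript of the norm. Define linear maps $R$ and $\Pi$ by

$$(Ru)_j=\pi_j\,b_j'u,\qquad \Pi g=g-RB'g .$$

By (2), $B'Ru=u$ and $\mathbf 1'Ru=0$. Hence $\Pi$ projects onto $\ker B'=\operatorname{span}\mathcal U$ and preserves the sum of the entries. For $\tau\ge0$ put

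$$E_\tau(u)=\Big(\sum_j\pi_j\big((b_j'u-\tau)^+\big)^2\Big)^{1/2}.$$

**Lemma 3.** *For all $g\ge0$ and $\tau\ge0$,*

$$\|\Pi g\|\le\mathbf 1'g+2\tau+4\sqrt N\,E_\tau(B'g).\tag{3}$$

*In particular,*

$$\|\Pi g\|\le\mathbf 1'g+2\sqrt N\,|B'g|.\tag{4}$$

**Proof.** Let $u=B'g$, $E=E_\tau(u)$ and $h_j=\pi_j(b_j'u-\tau)^+$, so that $Ru\le\tau\pi+h$. The Cauchy–Schwarz inequality and (2) give $\mathbf 1'h\le E$ and $|B'h|\le E$. Thus $RB'h\le\sqrt NE\,\pi$, and

$$\omega^-=\tau\pi+h+\big(\sqrt NE\,\pi-RB'h\big)$$

belongs to $\mathcal U$. It satisfies $\omega^-\ge Ru$ and $\mathbf 1'\omega^-\le\tau+2\sqrt NE$. Therefore $\omega^+=\Pi g+\omega^-$ belongs to $\mathcal U$, and $\mathbf 1'(\omega^++\omega^-)=\mathbf 1'g+2\cdot\mathbf 1'\omega^-$. This proves (3). For (4), take $\tau=\sqrt N|u|$, which makes $E=0$. □

By (4), the vectors $\Pi e_i$ form a $(2N+1)$-cover. It imposes the least-squares LDR $y=-R'\sigma(x,z)$ on the retained rows, and the estimate is a one-sided form of the classical projection bound of Kadec and Snobar (1971). We now apply $\Pi$ to combinations of rows in which all adjustable variables nearly cancel.

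### 3.2. The Sharp Factor

**Theorem 1.** *For every $B$, every admissible $s$, every $k\in[n]$ and every $\varepsilon\in(0,1]$, there is a $(1+\varepsilon)\rho_k$-cover at $s$ with at most $(2N/\varepsilon)^{O(N^2)}M^k$ elements.*

**Proof.** Choose a maximal set of rows whose pairwise distances exceed $\varepsilon/(4\sqrt N)$, and call them representatives. Comparing volumes shows that there are at most $(1+8N/\varepsilon)^N$ of them. Assign to each row $i$ a representative $\bar\imath$ with $|b_i-b_{\bar\imath}|\le\varepsilon/(4\sqrt N)$. Let $G=\lceil4nN/\varepsilon\rceil$.

A vertex of $\mathcal U_{\mathbf 1}$ has the form $\omega=\sum_{j=1}^nw_je_{i_j}$, where $w$ is a probability vector, possibly with zero entries. Round $w$ to a random probability vector $\tilde w\in G^{-1}\mathbb Z^n$ with $\mathbb E\tilde w=w$ and $|\tilde w_j-w_j|\le1/G$. This is possible because the polytope $\{a\mid\lfloor Gw\rfloor\le a\le\lceil Gw\rceil,\ \mathbf 1'a=G\}$ has integer vertices.

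For $S\subseteq[n]$, keep the rows indexed by $S$ and replace the others by their representatives:

$$g_S=\sum_{j\in S}\tilde w_je_{i_j}+\sum_{j\notin S}\tilde w_je_{\bar\imath_j}.$$

Since $B'\omega=0$, we have $|B'g_S|\le\varepsilon/(4\sqrt N)+n\sqrt N/G$. By (4), $\|\Pi g_S\|\le1+\varepsilon$. For $|S|=k$ define

$$v=\frac nk\,\Pi g_S-\Big(\frac nk-1\Big)\Pi g_\emptyset .\tag{5}$$

Then $\mathbf 1'v=1$ and $\|v\|\le(1+\varepsilon)\rho_k$. If $S$ is an independent, uniformly random $k$-subset, then $\mathbb E_Sg_S=(k/n)g_{[n]}+(1-k/n)g_\emptyset$. Consequently $\mathbb Ev=\Pi\,\mathbb Eg_{[n]}=\omega$.

A vector of the form (5) is determined by $k$ rows, $n-k$ representatives and $n$ grid weights. There are at most $M^k(1+8N/\varepsilon)^{N(n-k)}(G+1)^n$ such choices. Enumerate them, and let $\mathcal V$ consist of the resulting vectors of norm at most $(1+\varepsilon)\rho_k$. We have shown that every vertex of $\mathcal U_{\mathbf 1}$ lies in $\operatorname{conv}\mathcal V$. □

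### 3.3. Covers of Polynomial Size

Plain sums of $k$ rows nearly achieve the same factor, without the large constant. We use the following consequence of the main theorem of Bansal et al. (2019), obtained by applying it to the fractional parts of $p$.

**Rounding theorem.** *Let $a_1,\dots,a_m$ be vectors of Euclidean norm at most one, and let $p\in\mathbb R^m_+$. There is a random $\nu\in\mathbb Z^m_+$ such that $\mathbb E\exp\big(\theta'\sum_i(\nu_i-p_i)a_i\big)\le\exp(5|\theta|^2)$ for all $\theta$.*

We say that a random variable $F$ has variance proxy $\varsigma^2$ if $\mathbb Ee^{tF}\le e^{\varsigma^2t^2/2}$ for all $t$. It then has mean zero and variance at most $\varsigma^2$. Integrating the tail bound $\mathbb P(F>t)\le e^{-t^2/2\varsigma^2}$ gives

$$\mathbb E\big((F-\tau)^+\big)^2\le2\varsigma^2e^{-\tau^2/2\varsigma^2}\qquad(\tau\ge0).\tag{6}$$

**Theorem 2.** *Let $k\in[n]$ and $\gamma=(110+44\sqrt{\ln k})\,n/k$. For every $B$ and every admissible $s$, there is a $(1+\gamma)$-cover at $s$ with at most $\binom{M+k}{k}$ elements.*

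**Proof.** Define the linear map $D\nu=\Pi\nu-(\mathbf 1'\nu)\pi$, and let

$$\mathcal V=\{\pi\}\cup\Big\{\pi+\gamma\frac{D\nu}{\|D\nu\|}\ \Big|\ \nu\in\mathbb Z^M_+,\ \mathbf 1'\nu\le k,\ D\nu\ne0\Big\}.$$

The cardinality, sum and norm conditions are immediate. Fix $\omega\in\mathcal U_{\mathbf 1}$. It suffices to find weights $\lambda_\nu\ge0$, indexed by the $\nu\in\mathbb Z^M_+$ with $\mathbf 1'\nu\le k$, such that

$$\omega-\pi=\sum_\nu\lambda_\nu D\nu,\qquad\sum_\nu\lambda_\nu\|D\nu\|\le\gamma.\tag{7}$$

*Sampling.* Following Maurey's empirical method (Pisier 1981), let $\hat\omega$ be the empirical distribution of $k^2$ independent rows drawn from $\omega$. Then $\mathbb E\hat\omega=\omega$ and $\mathbb E|B'\hat\omega|^2\le N/k^2$. Let $P$ be the orthogonal projection onto the span of the sampled rows. Its rank is at most $k^2$.

*Rounding.* Condition on $\hat\omega$ and put $\kappa=k/2$. On the support of $\hat\omega$, apply the rounding theorem with $p=\kappa\hat\omega$ and $a_i=(b_i/\sqrt N,1,e_i)/\sqrt3$. Let $\Delta=\nu-\kappa\hat\omega$. Every unit linear functional of $(B'\Delta/\sqrt N,\mathbf 1'\Delta,\Delta)$ has variance proxy $30$. In particular, $\mathbb E\Delta=0$ and $\mathbb E|\mathbf 1'\Delta|\le\sqrt{30}$.

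Set $u=B'\Delta/\kappa$. Since $u=Pu$, the variable $b_j'u$ has variance proxy

$$\varsigma_j^2=120N|Pb_j|^2/k^2\le\varsigma^2:=120N^2/k^2 .$$

By (2), $\sum_j\pi_j|Pb_j|^2=\operatorname{rank}P$, so $\sum_j\pi_j\varsigma_j^2\le120N$. With $\tau=2\varsigma\sqrt{\ln k}$, inequality (6) gives $\mathbb E\,E_\tau(u)^2\le240N/k^2$.

Apply (3) to $g=\nu/\kappa$, for which $B'g=B'\hat\omega+u$, with the threshold $\tau+\sqrt N|B'\hat\omega|$. This yields

$$\|D\nu\|/\kappa\le2\cdot\mathbf 1'\nu/\kappa+2\tau+2\sqrt N|B'\hat\omega|+4\sqrt NE_\tau(u).$$

Taking expectations over both steps, we obtain

$$\mathbb E\,D\nu/\kappa=\omega-\pi,\qquad\mathbb E\|D\nu\|/\kappa\le(66+44\sqrt{\ln k})\,n/k .$$

*Oversized outcomes.* If $\mathbf 1'\nu>k$, split $D\nu$ into $\sum_i\nu_iDe_i$. By (4), $\|De_i\|\le2n$. On this event $\mathbf 1'\nu\le2\cdot\mathbf 1'\Delta$, so the split terms have expected total norm at most $2n\cdot2\sqrt{30}/\kappa\le44n/k$. Adding the two bounds proves (7). □

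Both covers are found by computing one maximum-volume inscribed ellipsoid, enumerating the candidates, and solving linear programs. Randomness is used only in the analysis.

## 4. Decision-Dependent Nominal Slack

### 4.1. A Cutting-Plane Method

When $s(x)$ varies, we rebuild the cover at each trial point. We count oracle calls and treat the auxiliary convex programs, which do not involve $\mathcal W$, as solved exactly.

**Algorithm 1.** Run the central-cut ellipsoid method. At the current center $x$, apply the first applicable step.

1. If $x\notin X$, cut with a hyperplane separating $x$ from $X$.
2. If $s(x)$ is not admissible, find a nonzero $\omega\in\mathcal U$ with $\omega's(x)\le0$, and cut with the inequality $\omega's(\cdot)\ge0$.
3. Otherwise build a $\rho$-cover at $s(x)$ and check its constraints. If one fails, cut with the inequality from Lemma 1. If none fails, record $x$ and keep the half-space of points of cost at most $c'x$.

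Return the best recorded point.

**Theorem 3.** *Let $c\ne0$. Suppose that $X$ is closed and convex, has a separation oracle, and lies in a known ball of radius $R_0$. Suppose that $\mathcal X(\rho)$ contains a ball of radius $r_0$ and that $s(x)$ is admissible for some $x$. For $\eta\in(0,1)$, after $O(N_1^2\log(2R_0/(r_0\eta)))$ iterations, Algorithm 1 returns $\hat x\in\mathcal X(1)$ with*

$$c'\hat x\le Z(\rho)+2\eta R_0|c| .$$

*Each iteration makes at most one oracle call per element of the cover, which may be taken from Theorem 1 or Theorem 2.*

**Proof.** Recorded points lie in $\mathcal X(1)$ by Lemma 1. Every cut other than an objective cut retains $\mathcal X(\rho)$. All cuts have nonzero normals: in Step 2 because $\omega's(\cdot)$ is positive somewhere, and in Step 3 because $\mathcal X(\rho)$ is nonempty.

Let $x^*$ attain $Z(\rho)$. The set $x^*+\eta(\mathcal X(\rho)-x^*)$ lies in $\mathcal X(\rho)$ and contains a ball of radius $\eta r_0$. Its points cost at most $Z(\rho)+2\eta R_0|c|$. Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2N_1+2)}$ (Grötschel et al. 1988). Within the stated number of iterations, some point of this set is therefore cut off. Only an objective cut at a cheaper recorded point can do this. □

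### 4.2. An Off-line Static Reformulation

An attractive feature of FME is that it can be carried out knowing only $B$. The next formulation shares this feature.

Let $L\ge0$ be an integer such that the ratio of any two nonzero entries of an extreme ray of $\mathcal U$ is at most $2^L$. If $B$ is integral with entries bounded in absolute value by $\Delta\ge1$, Cramer's rule allows $L=\lceil N\log_2(N\Delta)\rceil$. Let $\mathcal G$ be the set of nonzero vectors with at most $k$ nonzero entries, each taken from $\{1,2,4,\dots,2^L\}$. It has at most $(M(L+1))^k$ elements.

Put $\beta=2n/k$. Let $\mathcal Y_k$ be the set of $x\in X$ for which there exist $Y\in\mathbb R^{N\times I}$, $\lambda\in\mathbb R^M_+$ and $y^0,y^g\in\mathbb R^N$ such that

$$\begin{aligned}
g'\big(\sigma(x,z)+B(y^0+Yz+y^g)-(\beta-1)\lambda\big)&\ge0&&\forall z\in\mathcal W,\ g\in\mathcal G,\\
By^g+\lambda&\ge0&&\forall g\in\mathcal G .
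\end{aligned}\tag{8}$$

The aggregated constraints share one LDR. Each also has its own constant offset, which is paid for by the reserve $\lambda$.

**Theorem 4.** *For every $k\in[n]$, all $X$, $A$ and $d$, and every symmetric $\mathcal W$ as above, the set $\mathcal Y_k$ has factor $\rho=1+2\sqrt{2Nn/k}$.*

**Proof.** Let $\mathcal C$ be the polyhedral cone of tuples $(\nu_g,\omega^g)_{g\in\mathcal G}$ that satisfy, with $\omega:=\sum_g\nu_gg$,

$$\nu\ge0,\qquad B'\omega=0,\qquad B'\omega^g=0,\qquad\omega^g\ge\nu_gg,\qquad\sum_g\omega^g\le\beta\omega .\tag{9}$$

*Step 1: $\mathcal Y_k\subseteq\mathcal X(1)$.* Let $\omega$ span an extreme ray of $\mathcal U$. Scale it so that its $n_0\le n$ nonzero entries lie in $[1,2^L]$. Select $k_0=\min\{k,n_0\}$ of them uniformly at random, and round each without bias to an adjacent power of two. This gives a random $g\in\mathcal G$ with $g\le2\omega$ and $\mathbb Eg=(k_0/n_0)\omega$. Hence $\nu_g=(n_0/k_0)\mathbb P(g)$ and $\omega^g=2\nu_g\omega$ satisfy (9).

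For any solution of (8),

$$\sum_g\nu_gg'(By^g+\lambda)\le\sum_g(\omega^g)'(By^g+\lambda)\le\beta\,\omega'\lambda .$$

Summing the robust constraints of (8) with weights $\nu_g$ therefore gives $\omega'\sigma(x,z)\ge0$. Now apply (1).

*Step 2: a good LDR for each tuple.* Fix $x\in\mathcal X(\rho)$, and write $s=s(x)$ and $T=T(x)$. Put

$$h(v)=\max_{z\in\mathcal W}v'Tz,\qquad t_g(Y)=\max_{z\in\mathcal W}g'(T+BY)z .$$

We claim that every nonzero tuple in $\mathcal C$ satisfies

$$\inf_Y\sum_g\nu_gt_g(Y)\le s'\omega.\tag{10}$$

By (1), $\rho h(v)\le s'v$ on $\mathcal U$. For $\varepsilon>0$, the vector $s_\varepsilon=s+\varepsilon\mathbf 1$ is thus admissible. Since $h$ is a seminorm, $\rho h(v)\le\|v\|_{s_\varepsilon}$ on the span of $\mathcal U$. Let $\hat s=s_\varepsilon/(s_\varepsilon'\omega)$.

Consider only those $g$ with $\nu_g>0$, and put $p_g=\nu_gg$, $u_g=B'p_g$ and $a_g=\hat s'\omega^g>0$. Then $\sum u_g=0$. Also $\sum a_g\le\beta$, because $\beta\omega-\sum\omega^g\in\mathcal U$.

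Give the span of the $u_g$ the inner product for which $\sum_g\langle u_g,u\rangle u_g/a_g=u$, and write $|\cdot|_*$ for its norm. Taking traces gives $\sum_g|u_g|_*^2/a_g\le N$. On this span define

$$f_g(u)=\langle u_g,u\rangle/a_g,\qquad Qu=\sum_gf_g(u)\,p_g,$$

so that $B'Qu=u$. Extend $Q$ linearly to $\mathbb R^N$. For $u\ne0$ in the span, the inequality $f\le|u|_*/2+f^2/(2|u|_*)$ shows that

$$Qu\le\omega^-:=\frac{|u|_*}2\,\omega+\sum_g\frac{f_g(u)^2}{2|u|_*}\,\omega^g .$$

Here $\omega^-\in\mathcal U$ and $\hat s'\omega^-=|u|_*$. For $u=0$ take $\omega^-=0$. With $u=u_g$, the vector $p_g-Qu_g+\omega^-$ lies in $\mathcal U$, so

$$\|p_g-Qu_g\|_{\hat s}\le\hat s'(p_g-Qu_g)+2|u_g|_* .$$

Summing over $g$ and using the Cauchy–Schwarz inequality gives

$$\sum_g\|p_g-Qu_g\|_{\hat s}\le1+2\sqrt{N\beta}=\rho .$$

For $Y=-Q'T$ we have $\nu_gt_g(Y)=h(p_g-Qu_g)$. Hence $\sum_g\nu_gt_g(Y)\le s_\varepsilon'\omega$, and (10) follows as $\varepsilon\to0$.

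*Step 3: one LDR for all tuples.* The section $\mathcal C_1$ of $\mathcal C$ defined by $\mathbf 1'\omega=1$ is compact. The function $\sum_g\nu_g(t_g(Y)-s'g)$ is convex in $Y$ and linear in the tuple. By (10) and the minimax theorem, its maximum over $\mathcal C_1$ has infimum at most zero in $Y$.

This infimum is attained. The maximum depends only on the functionals $g'(T+BY)$ on $\operatorname{span}\mathcal W$, for those $g$ with $\nu_g>0$ somewhere on $\mathcal C_1$. These functionals range over a finite-dimensional affine space, on which the maximum is continuous and coercive.

Thus some $Y$ satisfies $\sum_g\nu_g(s'g-t_g(Y))\ge0$ on $\mathcal C$. Farkas' lemma applied to (9) gives $y^0$, $y^g$, $\lambda\ge0$ and $\lambda^g\ge0$ with

$$\lambda^g=\lambda+By^g,\qquad s'g-t_g(Y)\ge-g'By^0-g'\lambda^g+\beta g'\lambda .$$

Since $\mathcal W=-\mathcal W$, these relations imply (8). □

## 5. Lower Bounds

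All lower bounds use the same recourse matrix.

**Example 1 (A Sum of $n$ Maxima).** Let $M=nm$, and arrange the rows $(j,i)\in[n]\times[m]$ in $n$ blocks. Put $b_{ji}=e_j$ for $j\le N$, put $b_{ni}=-\mathbf 1$, and let $s=\mathbf 1/n$. Then $\ker B'$ consists of the vectors with equal block sums. The vertices of $\mathcal U_s$ are

$$\omega^u=\sum_{j\in[n]}e_{j,u_j},\qquad u\in[m]^n .$$

In Sections 5.1 and 5.2 we take $X=[0,1]$, $c=-1$ and $\sigma(x,z)=s-xz$. For the symmetric polytope

$$\mathcal W_0=\{z\in\ker B'\mid|z'\omega^u|\le1\quad\forall u\},$$

which contains $s$, equation (1) gives $\mathcal X(\rho)=[0,1/\rho]$. □

### 5.1. Partial Elimination

**Proposition 1.** *In Example 1 with $\mathcal W=\mathcal W_0$, eliminate any $k-1$ adjustable variables and impose LDRs on the others. The result has $m^k+(n-k)m$ constraints, and its factor is at least $1+2(n-k)(1-1/m)$.*

**Proof.** Let $J\subseteq[N]$ index the eliminated variables. FME keeps the blocks $j\in[N]\setminus J$ and replaces the others by the $m^k$ constraints

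$$\frac kn-x\sum_{j\in J\cup\{n\}}z_{j,u_j}-\sum_{j\in[N]\setminus J}y_j(z)\ge0 .\tag{11}$$

Let $\mathbf 1_j$ be the indicator vector of block $j$. Define

$$\bar z=-(1-2/m)\,s,\qquad z^{ji}=\bar z+2e_{ji}-(2/m)\mathbf 1_j .$$

Each $z^{ji}$ has equal block sums and satisfies $(z^{ji})'\omega^u=\pm1$, so it lies in $\mathcal W_0$. For each $j$, the average of $z^{ji}$ over $i$ is $\bar z$.

For each remaining block $j$, evaluate row $(j,i)$ at $z^{ji}$ and average over $i$. Likewise, evaluate (11) with $u_n=i$ at $z^{ni}$ and average over $i$. Because the rules are affine, they appear only through $y_j(\bar z)$, and these terms cancel when the $n-k+1$ averages are added. What remains is

$$1-x\big(1+2(n-k)(1-1/m)\big)\ge0 .\qquad\square$$

### 5.2. Algorithms with Oracle Access

**Theorem 5.** *Let $k\in[N]$, $\delta>0$ and $\bar\rho=(2n-k)/(k+\delta)$. Let $1\le\rho<\bar\rho$ and $0\le\eta<1/\rho-1/\bar\rho$. Consider a randomized algorithm for Example 1 that accesses $\mathcal W$ only by oracle calls. Suppose that for every symmetric polytope $\mathcal W$, with probability at least $2/3$, it returns $x\in\mathcal X(1)$ of cost at most $Z(\rho)+\eta$. Then its worst-case number of calls is at least*

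$$\frac13\Big(\frac{\delta m}{2n^2}\Big)^{k+1}.$$

**Proof.** We hide one pair of scenarios, in the tradition of oracle bounds for convex bodies (Bárány and Füredi 1987). For $u\in[m]^n$ let

$$z^u=\frac{2\omega^u-ks}{k+\delta},\qquad\mathcal W_u=\operatorname{conv}(\mathcal W_0\cup\{\pm z^u\}).$$

Since $(\omega^u)'z^u=\bar\rho$, a correct output for $\mathcal W_u$ is at most $1/\bar\rho$. A correct output for $\mathcal W_0$ is at least $1/\rho-\eta>1/\bar\rho$.

Say that a query $\xi$ *detects* $u$ if $|\xi'z^u|>\max_{z\in\mathcal W_0}\xi'z$. On all other queries, let the oracle for $\mathcal W_u$ answer as the oracle for $\mathcal W_0$ does.

Fix $\xi$. Both sets lie in $\ker B'$, so we may project $\xi$ onto that space and assume the result is nonzero. Scale it so that the largest $\ell_1$-norm of a block is one, and let $\mu$ be the common block sum. The sign vector of a block of norm one, extended by zeros and projected onto $\ker B'$, lies in $\mathcal W_0$. Hence $\max_{z\in\mathcal W_0}\xi'z\ge1$. Moreover,

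$$|2\xi_{ji}-\mu|=\Big|\xi_{ji}-\sum_{i'\ne i}\xi_{ji'}\Big|\le1\qquad\text{for all }j,i .$$

Call an entry large if its absolute value exceeds $\delta/(2n)$. Each block has at most $2n/\delta$ large entries. If at most $k$ of the entries $\xi_{j,u_j}$ are large, choose a set $S$ of exactly $k$ blocks that contains them. Then

$$(k+\delta)\,|\xi'z^u|\le\sum_{j\in S}|2\xi_{j,u_j}-\mu|+\sum_{j\notin S}2|\xi_{j,u_j}|\le k+\delta,$$

so $\xi$ does not detect $u$. A fixed query therefore detects a uniformly random $u$ with probability at most

$$\binom n{k+1}\Big(\frac{2n}{\delta m}\Big)^{k+1}\le\Big(\frac{2n^2}{\delta m}\Big)^{k+1}.$$

Run the algorithm on $\mathcal W_0$ and on $\mathcal W_u$ with the same random bits. The outputs differ with probability at least $1/3$, and they can differ only if a query of the first run detects $u$. Those queries are independent of $u$, so a union bound completes the proof. □

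The bound does not require $N$ to be fixed. For $\delta=1$ and $m\ge4n^5$, every factor below $n/(k+1)$ needs at least $M^{(k+1)/2}/3$ calls. Thus Theorem 2 is within $O(\sqrt{\log2k})$ of the best factor available with $M^{O(k)}$ calls, already when $M$ is polynomial in $N$.

### 5.3. Arbitrary Linear Reformulations

A reformulation may exploit an explicit description of $\mathcal W$, as dual elimination and lifted decision rules do. For linear reformulations, this does not improve the exponent.

**Theorem 6.** *Fix $N$, $k\in[N]$, $1\le\rho<\rho_k$ and $\delta>0$. For all large $M=nm$ there is an instance with the following properties.*

*(a) It has $N$ adjustable variables, $M$ constraints, $O(M^{1+\delta})$ free here-and-now variables, and a constant admissible nominal slack.*

*(b) Its uncertainty set is a symmetric polytope with an extended formulation having $O(M^\delta)$ inequalities.*

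*(c) Every polyhedron whose projection has factor $\rho$ needs $\Omega((M/\log M)^{k+1})$ inequalities, regardless of the number of auxiliary variables and equations.*

The proof uses the factorization argument of Yannakakis (1991) and the entropy and random restriction method of Chan et al. (2016). The instance and the signed density in Steps 1 and 2 are what produce the sharp constant.

**Lemma 4.** *Let $\psi$ be a function of finitely many independent, finitely valued random variables, called cells. Suppose $0\le\psi\le\Lambda$ and $\mathbb E\psi=1$. Write $\psi_J$ for its conditional expectation given the cells in $J$. For $\varepsilon>0$ and $t\in\mathbb N$, there is a set $J$ of at most $2t\varepsilon^{-2}\ln\Lambda$ cells such that $\mathbb E|\psi_S-\psi_{S\cap J}|\le\varepsilon$ for every set $S$ of at most $t$ cells.*

**Proof.** The quantity $H(J)=\mathbb E[\psi_J\ln\psi_J]$ lies in $[0,\ln\Lambda]$. By Pinsker's inequality,

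$$H(J\cup S)-H(J)\ge\tfrac12\big(\mathbb E|\psi_{J\cup S}-\psi_J|\big)^2 .$$

Start with $J=\emptyset$. While some set $S$ of at most $t$ cells has $\mathbb E|\psi_{J\cup S}-\psi_J|>\varepsilon$, add it to $J$. This happens at most $2\varepsilon^{-2}\ln\Lambda$ times. Finally, conditioning on $S$ contracts the $L_1$-norm and, by independence, maps $\psi_{J\cup S}-\psi_J$ to $\psi_S-\psi_{S\cap J}$. □

**Proof of Theorem 6.** *Step 1: the instance.* Let $D=\lceil(k+2)/\delta\rceil$. Choose a prime $q>n$ so large that, with $\bar q=q+n^2D$,

$$\frac{2nq}{k\bar q}-1>\rho.\tag{12}$$

Let $m_1=\lceil m^\delta\rceil$, and index the uncertain parameters by $\mathbb F_q\times[m_1]$. For $w\in[m_1]^{\mathbb F_q}$ put $\zeta^w=\sum_le_{l,w_l}$, and let $\mathcal W=\operatorname{conv}\{\pm\zeta^w\}$. This set consists of the differences of two nonnegative vectors whose block sums are all $t$ and all $1-t$, respectively, for some $t$. This proves (b).

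Take $B$ and $s$ from Example 1. The here-and-now decision is a free matrix $T\in\mathbb R^{M\times qm_1}$, and $\sigma(T,z)=s-Tz$. Then (a) holds, and

$$\mathcal X(\rho)=\{T\mid\rho\,|(\omega^u)'T\zeta^w|\le1\quad\forall u,w\}.$$

We construct a random member of $\mathcal X(\rho)$. Give each row $(j,i)$ a cell holding a uniformly random polynomial $p_{ji}$ over $\mathbb F_q$ of degree less than $D$. Give each column $(l,i')$ a cell holding a uniformly random $a_{li'}\in\mathbb F_q$. All cells are independent. Let $\chi_{jl}(p,a)$ be the indicator of $a=p(l)+j\,l^D$, and set

$$T_{(j,i),(l,i')}=\frac1\rho\Big(\frac2{\bar q}\,\chi_{jl}(p_{ji},a_{li'})-\frac1{nq}\Big).$$

A pair $(u,w)$ selects $n+q$ cells. Denote their contents by $p_1,\dots,p_n$ and $(a_l)$. Then

$$(\omega^u)'T\zeta^w=f/\rho,\qquad f=\frac2{\bar q}\sum_{j,l}\chi_{jl}(p_j,a_l)-1 .$$

For $j\ne j'$, the polynomials $p_j(l)+jl^D$ and $p_{j'}(l)+j'l^D$ agree at no more than $D$ points. For each $l$, the sum $\sum_j\chi_{jl}$ is at most one plus the number of pairs that agree at $l$. Hence $\sum_{j,l}\chi_{jl}\le\bar q$ and $|f|\le1$. Thus $T\in\mathcal X(\rho)$ for every outcome.

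*Step 2: a signed density.* Define the following function of the selected cells:

$$\varphi=\prod_{l\in\mathbb F_q}\Big(1+\frac1k\sum_{j\in[n]}\big(q\,\chi_{jl}(p_j,a_l)-1\big)\Big).$$

Condition on the $p_j$ with $j\in S_1$ and the $a_l$ with $l\in S_2$, where $|S_1|\le k$ and $|S_2|\le D$. Averaging over the other $a_l$ removes their factors. The values $p_j(l)$ with $j\notin S_1$ and $l\in S_2$ are independent and uniform, by polynomial interpolation. The conditional expectation of $\varphi$ is therefore

$$\prod_{l\in S_2}\Big(1+\frac1k\sum_{j\in S_1}(q\chi_{jl}-1)\Big)\ge0.\tag{13}$$

It follows that $\mathbb E\varphi=1$ and $\mathbb E[\varphi\chi_{jl}]=1/q+(1-1/q)/k\ge1/k$. By (12),

$$\mathbb E[\varphi\,(1-f/\rho)]=-\varepsilon_0<0 .\tag{14}$$

Both $\varepsilon_0$ and $\Phi=\max|\varphi|$ are independent of $m$, $u$ and $w$. Put $\varepsilon=\varepsilon_0/(5\Phi)$.

*Step 3: factorization.* Suppose that a polyhedron with $K$ inequalities projects onto a set with factor $\rho$. We may assume $K\le m^{k+1}$. Fix a lift of each outcome $T$, let $\psi_1,\dots,\psi_K\ge0$ be its slacks, and put $\psi_0=1$. The inequality $(\omega^u)'T\zeta^w\le1$ is valid on the polyhedron. By Farkas' lemma,

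$$1-f/\rho=\sum_t\alpha_t(u,w)\,\psi_t,\qquad\alpha_t(u,w)\ge0,$$

with coefficients that do not depend on the cells. Discard any $\psi_t$ that vanishes identically, and rescale the others to have mean one. Then $\sum_t\alpha_t(u,w)\le2$.

Let $\Gamma$ be the indicator of the event that $\psi_t\le(K+1)/\varepsilon$ for all $t$. By Markov's inequality, $\mathbb E\Gamma\ge1-\varepsilon$. Put $\mu_t=\mathbb E[\psi_t\Gamma]\le1$. For each $t$ with $\mu_t\ge\varepsilon$, apply Lemma 4 to $\psi_t\Gamma/\mu_t$, with sets of $n+q$ cells. This gives a set $J_t$ of at most $\ell=O(\log m)$ cells, which does not depend on $(u,w)$.

*Step 4: counting.* Suppose that some $(u,w)$ selects at most $k$ row cells and at most $D$ column cells from every $J_t$. If $\mu_t\ge\varepsilon$, then Lemma 4 and (13) give $\mathbb E[\varphi\psi_t\Gamma]\ge-\Phi\varepsilon$. If $\mu_t<\varepsilon$, the same bound is immediate. Since $0\le1-f/\rho\le2$,

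$$\mathbb E[\varphi\,(1-f/\rho)]\ge-2\Phi\varepsilon+\sum_t\alpha_t\,\mathbb E[\varphi\psi_t\Gamma]\ge-4\Phi\varepsilon>-\varepsilon_0 .$$

This contradicts (14). Hence every $(u,w)$ selects at least $k+1$ row cells or at least $D+1$ column cells from some $J_t$. A union bound for uniformly random $(u,w)$ gives

$$1\le(K+1)\big[(\ell/m)^{k+1}+(\ell/m_1)^{D+1}\big].$$

Because $m_1^{D+1}\ge m^{k+2}$, the second term is of lower order. Thus $K=\Omega((m/\log m)^{k+1})$. □

Combining the upper and lower bounds determines the exponent.

**Corollary 1.** *Fix $N$, an integer $2\le k\le N+1$, and $\rho_k<\rho<\rho_{k-1}$.*

*(a) Under the assumptions of Theorem 3, factor $\rho$ is attained with $O(M^k)$ oracle calls per iteration. For a small enough fixed tolerance, every oracle algorithm needs $\Omega(M^k)$ calls on a family of instances for which Algorithm 1 needs $O(1)$ iterations.*

*(b) For a constant admissible nominal slack, factor $\rho$ is attained by $O(M^k)$ static robust constraints. For every $\delta>0$, there are such instances whose smallest linear reformulation with factor $\rho$ has between $\Omega((M/\log M)^k)$ and $O(M^{k+\delta})$ inequalities.*

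*For $k=N+1$, both statements also hold at $\rho=1$.*

**Proof.** For (a), use Theorems 1 and 3, and use Theorem 5 with $k-1$ in place of $k$ and $\delta$ small. Its instances have $N_1=1$ and $[0,1/(2n\rho)]\subseteq\mathcal X(\rho)$. For (b), use Lemma 1, Theorem 1, and Theorem 6 with $k-1$ in place of $k$. Dualizing a robust constraint on those instances takes $O(M^\delta)$ inequalities. At $\rho=1$, use the vertices of $\mathcal U_s$ as the cover. □

## 6. Conclusions

For a fixed number of adjustable variables and symmetric uncertainty, the cost of factor $\rho$ grows like $M^k$ with $k=\lceil2(N+1)/(\rho+1)\rceil$, whenever $1<\rho<2N+1$ is not one of the values $\rho_k$. This holds for oracle algorithms and, with a constant nominal slack and up to an arbitrarily small error in the exponent, for linear reformulations. Nearly cancelling all adjustable variables at once is a better use of constraints than cancelling a few of them exactly.

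On the theoretical side, three questions remain. The first is whether the off-line factor $O(N/\sqrt k)$ of Theorem 4 can be lowered to the order $N/k$ allowed by Theorem 6. The second is whether the logarithm in Theorem 2 is necessary. The third is the optimal trade-off for boxes and ellipsoids, which our lower bounds do not cover.

On the numerical side, we have run no experiments, and the constants in Theorems 1 and 2 are large. Formulation (8) needs only standard robust counterparts, which makes it the natural first candidate for a computational comparison with partial elimination.
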